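\documentclass[a4paper]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator*{\argmax}{argmax}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title[ENO stencil selection as a ReLU network]{A short proof that ENO stencil selection is a ReLU neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Essentially non-oscillatory (ENO) interpolation handles rough functions by letting the data choose the stencil. De Ryck, Mishra and Ray showed that, for every order $p$, a ReLU neural network reproduces this choice exactly. We give a short, self-contained proof of their theorem, based on one recursion with sums and minima. The resulting network has $p$ hidden layers, and its width is quadratic rather than exponential in $p$. Unrolling the recursion also gives an explicit network with two hidden layers.
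\end{abstract}

\maketitle

\section{Introduction}

Functions with jumps or kinks are common in scientific computing, shock waves and edges in images being standard examples. A high-order interpolant on a fixed stencil oscillates near such a singularity. The essentially non-oscillatory (ENO) procedure counters this by growing the stencil one point at a time, always towards the side where the data look smoother, \cite{HEOC,SO}.

Neural networks with ReLU activation are also able to approximate rough functions, and De Ryck, Mishra and Ray found an exact link between the two methods. They proved in \cite[Theorem 4.1]{DMR} that the stencil chosen by ENO interpolation of order $p$ is the class predicted by a ReLU network with
\begin{equation}\label{eq:depth}
p+\left\lceil\log_2\binom{p-2}{\lfloor\frac{p-2}{2}\rfloor}\right\rceil
\end{equation}
hidden layers. After an informal existence argument, which gives no layer count, their proof introduces two piecewise linear substitutes for the Heaviside function and arranges the comparisons made by ENO in a graph. It then builds a weight vector for each of $4^{p-2}$ labelled paths, and maximizes over the paths that end in the same stencil. We are not aware of a later simplification.

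Several general results bear on this theorem. Decision trees can be encoded as ReLU classifiers, \cite{PGES}, but that encoding also has one unit per path, and it excludes inputs at which a comparison is tied. Every continuous piecewise linear function is a ReLU network of depth logarithmic in the dimension, \cite{ABMM}, and by a recent and much harder theorem two hidden layers suffice, \cite{BHRSY,Zim}. These results lower the depth once a correct classifier has been found. Closer to our approach is the exact execution of dynamic programs and related algorithms by ReLU networks of polynomial size, \cite{HSk,HSe}.

The aim of this paper is a proof that needs no enumeration of paths, no substitute for the Heaviside function, no separate treatment of ties and no representation theorem. The idea is to ask whether the stencil shift is \emph{at least} $s$, instead of whether it equals $s$. The answer is built from strict inequalities by ``or'' and ``and'' alone, and these connectives become a sum and a minimum. This translation is familiar, and \cite[Section 5.1]{DMR} itself uses it for the fixed set of tests in the sub-cell resolution variant of ENO. Our observation is that it applies to the whole ENO loop. We obtain the following results.
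\begin{itemize}
\item The stencil selection of order $p$ is performed exactly, for all inputs, by a ReLU network with $p$ hidden layers of width at most $2p^2$. This is Theorem \ref{thm:main}, and it contains \cite[Theorem 4.1]{DMR}.
\item As a complement, which is not needed for the first result, we give an explicit network with two hidden layers for the same task, without using \cite{BHRSY,Zim}.
\end{itemize}

\section{ReLU neural networks}

Write $(a)_+=\max\{a,0\}$, applied to vectors entry by entry. A \emph{ReLU network with $L$ hidden layers} sends an input $Z^0$ to the output $\hat Y$ given by
\begin{equation}
Z^l=(W^lZ^{l-1}+b^l)_+\quad(1\leq l\leq L),\qquad \hat Y=W^{L+1}Z^L+b^{L+1},
\end{equation}
with fixed matrices $W^l$ and vectors $b^l$. The vector $Z^l$ is the $l$-th hidden layer and its length is the \emph{width} of that layer. As in \cite[Remark 2.1]{DMR}, the \emph{predicted class} is $\min\argmax_s\hat Y_s$, the first position at which $\hat Y$ is largest.

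A nonnegative number passes through $(\cdot)_+$ unchanged. Besides this, the main proof uses only the identities
\begin{equation}\label{eq:identities}
\abs{a}=(a)_++(-a)_+,\qquad \min\{a,b\}=a-(a-b)_+.
\end{equation}

\section{ENO stencil selection}

Let $p\geq2$ and let $f_i=f(x_i)$ be samples of a function on a uniform grid. On $[x_{i-1},x_i]$, ENO of order $p$ interpolates $f$ at the points $x_{i-1-r},\dots,x_{i+p-2-r}$. The \emph{stencil shift} $r\in\{0,\dots,p-2\}$ is computed from
\[
\Delta^0=(f_{i-p+1},\dots,f_{i+p-2})\in\R^{2p-2},
\]
whose entries we number from $1$. The computation uses the undivided differences
\[
\Delta^j[m]=\Delta^{j-1}[m+1]-\Delta^{j-1}[m],\qquad 1\leq j\leq p-1,\quad 1\leq m\leq 2p-2-j,
\]
which are linear in $\Delta^0$. One starts from $r_1=0$, sets
\begin{equation}\label{eq:eno}
r_j=\begin{cases}
r_{j-1}+1&\text{if }\abs{\Delta^j[p-2-r_{j-1}]}<\abs{\Delta^j[p-1-r_{j-1}]},\\
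r_{j-1}&\text{otherwise,}
\end{cases}
\end{equation}
for $j=2,\dots,p-1$, and returns $r=r_{p-1}$. This is \cite[Algorithm 1]{DMR}, including its convention that a tie leaves the shift unchanged.

\section{ENO as a ReLU network of quadratic width}

We can now state and prove the main result. Since the shifts are numbered from $0$, the shift $r$ corresponds to the class $r+1$.

\begin{theorem}\label{thm:main}
For every $p\geq2$ there is a ReLU network with $p$ hidden layers, each of width at most $2p^2$, whose output $\hat Y\in\R^{p-1}$ satisfies
\begin{equation}\label{eq:goal}
\min\argmax_s\hat Y_s=r+1\qquad\text{for every input }\Delta^0\in\R^{2p-2}.
\end{equation}
The same holds for any larger number of hidden layers, in particular for \eqref{eq:depth}.
\end{theorem}

\begin{proof}
For $p=2$ a constant output will do, so let $p\geq3$. Unless stated otherwise, the indices range over $2\leq j\leq p-1$ and $1\leq s\leq p-2$.

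\textbf{Step 1.} We define the output. Put
\begin{equation}\label{eq:g}
g_{j,s}=\bigl(\abs{\Delta^j[p-s]}-\abs{\Delta^j[p-1-s]}\bigr)_+.
\end{equation}
If $r_{j-1}=s-1$, then \eqref{eq:eno} raises the shift to $s$ exactly when $g_{j,s}>0$. As $r_j-r_{j-1}$ is always $0$ or $1$, it follows that
\begin{equation}\label{eq:logic}
r_j\geq s\iff r_{j-1}\geq s\ \text{ or }\ \bigl(r_{j-1}\geq s-1\ \text{ and }\ g_{j,s}>0\bigr).
\end{equation}
We copy this into a recursion for nonnegative numbers. Start from $u_{1,s}=0$ and $u_{1,0}=\dots=u_{p-1,0}=1$, and let
\begin{equation}\label{eq:u}
u_{j,s}=u_{j-1,s}+\min\{u_{j-1,s-1},\,g_{j,s}\}.
\end{equation}
The sum of two nonnegative numbers is positive exactly when at least one of them is, and their minimum is positive exactly when both are. Hence the equivalence
\[
u_{j,s}>0\iff r_j\geq s,
\]
which is true for the starting values ($j=1$ or $s=0$), follows in general from \eqref{eq:logic} by induction on $j$. The vector
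\[
\hat Y=(-u_{p-1,1},\dots,-u_{p-1,p-2},\,0)
\]
therefore consists of $r$ negative entries followed by zeros, which gives \eqref{eq:goal}.

\textbf{Step 2.} We count the layers. The first hidden layer consists of the numbers $(\pm\Delta^j[m])_+$ with $1\leq m\leq p-1$. By \eqref{eq:identities}, we can take the vector $g$ of all the numbers \eqref{eq:g} as the second.

Suppose that layer $j$ contains $g$ and that $u_{j-1}=(u_{j-1,0},\dots,u_{j-1,p-2})$ is an affine function of this layer. This is so for $j=2$, as $u_1$ is constant. Since $g$ and $u_{j-1}$ are nonnegative, we can let layer $j+1$ consist of
\[
g,\qquad u_{j-1},\qquad (u_{j-1,s-1}-g_{j,s})_+\quad(1\leq s\leq p-2).
\]
By \eqref{eq:identities} and \eqref{eq:u}, $u_j$ is an affine function of layer $j+1$. At $j=p-1$ we find that $\hat Y$ is an affine function of layer $p$. The widths are $2(p-1)(p-2)$, then $(p-2)^2$, and $(p-1)^2$ from there on. To obtain more hidden layers, repeat the last one by means of identity matrices.
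\end{proof}

After the first layer, all weights and biases of this network lie in $\{-1,0,1\}$, and every neuron has at most four nonzero incoming weights.

For small orders the output is easily written down. Replacing $\min\{1,g_{j,1}\}$ by $g_{j,1}$ in \eqref{eq:u} changes no sign, and gives
\[
\hat Y=-(g_{2,1},\,0)\qquad\text{and}\qquad
\hat Y=-\bigl(g_{2,1}+g_{3,1},\ \min\{g_{2,1},g_{3,2}\},\ 0\bigr)
\]
for $p=3$ and $p=4$, respectively. The latter is a network with hidden widths $(10,3,3)$. The special construction for $p=4$ in \cite[Section 4]{DMR} has widths $(10,6,4)$ and rests on a case study.

\begin{remark}
ENO reconstruction is covered as well. At order $p$, \cite[Algorithm 2]{DMR} takes a vector $D^0$ of $2p-1$ cell averages, with differences $D^j$. Starting from $r=0$, it increases $r$ at stage $j=1,\dots,p-1$ if $\abs{D^j[p-1-r]}<\abs{D^j[p-r]}$. Let $\Delta^0\in\R^{2p}$ list the partial sums of $D^0$, beginning with $0$. Then $\Delta^{j+1}=D^j$, so this rule is \eqref{eq:eno} at order $p+1$. The linear map $D^0\mapsto\Delta^0$ can be absorbed into $W^1$, and Theorem \ref{thm:main} gives a network with $p+1$ hidden layers.
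\end{remark}

\begin{remark}
Our $\hat Y$ is largest at all positions from $r+1$ on. The construction in \cite{DMR} has a further feature, which is not part of the theorem: its maximizers are the shifts that can be reached when ties in \eqref{eq:eno} are broken arbitrarily. In particular, the maximizer is unique if no tie occurs. To recover this, replace \eqref{eq:u} by the usual shortest-path recursion. Define $g'_{j,s}$ by exchanging the two absolute values in \eqref{eq:g}, let $c_{1,0}=0$, and put
\[
c_{j,s}=\min\{c_{j-1,s}+g_{j,s+1},\ c_{j-1,s-1}+g'_{j,s}\},\qquad 0\leq s\leq j-1,
\]
omitting the first term if $s=j-1$ and the second if $s=0$. At stage $j$, staying at $s$ is permitted exactly when $g_{j,s+1}=0$, and moving up to $s$ exactly when $g'_{j,s}=0$. By induction, $c_{j,s}\geq0$, with equality exactly when $s$ can be reached at stage $j$. The least such $s$ is $r_j$, because \eqref{eq:eno} moves only when forced to and so never overtakes another run. Thus $-(c_{p-1,0},\dots,c_{p-1,p-2})$ has the desired maximizers and satisfies \eqref{eq:goal}. Each stage takes minima of pairs of affine expressions, so Step 2, with $g'$ carried along with $g$, again gives $p$ hidden layers of width $O(p^2)$.
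\end{remark}

\section{ENO as a ReLU network with two hidden layers}

Theorem \ref{thm:main} and \cite[Theorem 1]{BHRSY} imply that two hidden layers suffice at every order. In this section we show that the general theorem can be avoided. The proof above used only the sign of the minimum, and a function with the same sign is available in a single hidden layer, whatever the number of arguments. We obtain it from the classical integral formula for $\abs{a}$, whose use for averages over signs is familiar from work on the Khintchine inequality, \cite{Haa}.

\begin{lemma}\label{lem:and}
Let $s\geq1$, and for $\varepsilon\in\{-1,0,1\}^s$ put $w_\varepsilon=(-\frac12)^{\abs{\varepsilon_1}+\dots+\abs{\varepsilon_s}}$. The function
\[
F_s(x)=-\sum_\varepsilon w_\varepsilon\abs{\varepsilon\cdot x}=-2\sum_\varepsilon w_\varepsilon(\varepsilon\cdot x)_+,\qquad x\in\R^s,
\]
is nonnegative, and it is positive exactly when all of $x_1,\dots,x_s$ are nonzero.
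\end{lemma}

\begin{proof}
The two sums agree because $w_{-\varepsilon}=w_\varepsilon$. Writing $1-\cos\theta=1-\frac12e^{\mathrm{i}\theta}-\frac12e^{-\mathrm{i}\theta}$, multiplying out and taking real parts, we get
\[
\prod_{m=1}^s\bigl(1-\cos(tx_m)\bigr)=\sum_\varepsilon w_\varepsilon\cos(t\,\varepsilon\cdot x).
\]
Setting $t=0$ shows that $\sum_\varepsilon w_\varepsilon=0$, so the right-hand side equals $-\sum_\varepsilon w_\varepsilon(1-\cos(t\,\varepsilon\cdot x))$. From $\abs{a}=\frac2\pi\int_0^\infty(1-\cos(ta))\,t^{-2}\,dt$ we conclude that
\[
F_s(x)=\frac2\pi\int_0^\infty\prod_{m=1}^s\bigl(1-\cos(tx_m)\bigr)\,\frac{dt}{t^2}.
\]
The integrand is zero if some $x_m$ vanishes, and otherwise it is positive almost everywhere.
\end{proof}

\begin{theorem}\label{thm:two}
For every $p\geq3$ there is a ReLU network with two hidden layers, of widths at most $6(p-2)^2$ and $4^{p-2}$, whose output satisfies \eqref{eq:goal}.
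\end{theorem}

\begin{proof}
We have $r_j\geq s$ if and only if there are indices $2\leq j_1<\dots<j_s\leq j$ for which $g_{j_1,1},\dots,g_{j_s,s}$ are all positive. This follows by induction on $j$, since the two alternatives in \eqref{eq:logic} correspond to $j_s<j$ and $j_s=j$. By Lemma \ref{lem:and}, the number
\[
v_s=\sum_{2\leq j_1<\dots<j_s\leq p-1}F_s(g_{j_1,1},\dots,g_{j_s,s})
\]
is nonnegative, and positive exactly when $r\geq s$. So $\hat Y=(-v_1,\dots,-v_{p-2},0)$ satisfies \eqref{eq:goal}. The identity
\[
(\abs{a}-\abs{b})_+=\tfrac12\abs{a+b}+\tfrac12\abs{a-b}-\abs{b}
\]
makes each $g_{j,s}$ a linear combination of six neurons of a first hidden layer. Each term of $v_s$ then takes $3^s$ neurons of a second hidden layer, and $\sum_{s}\binom{p-2}{s}3^s\leq4^{p-2}$.
\end{proof}

\section{Discussion}

The ENO shift never decreases, and it increases only when a strict inequality holds. As a result, each set $\{r\geq s\}$ is open and can be described without negation, which is not true in general of the sets $\{r=s\}$. This is why the recursion \eqref{eq:u} can follow the discontinuous ENO loop with continuous operations, ties included. The same description leads to a deep network with $O(p^3)$ neurons and to a shallow one of exponential width. We do not claim that either size is optimal. The separate results of \cite{DMR} on sub-cell resolution and on trained networks have not been revisited here.

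\end{document}
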